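# How Much Control Can a Linear Network Lose? The Exact Threshold for Bringing Its Healthy Nodes to Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

When a node of a linear network loses control authority over some actuators, the healthy nodes must cancel the resulting perturbation with bounded inputs. We ask when a causal controller that measures the undesirable inputs can bring the healthy nodes to the origin in finite time, from any initial state, and hold them there. Bouvier, Nandanoori and Ornik gave a sufficient small-gain condition when the subsystems are stable and the healthy nodes are fully actuated. We determine the exact threshold on the amplitude of the undesirable inputs for every linear network, with no stability, small-gain or actuation assumption. Our conditions are necessary and sufficient at every amplitude other than the threshold, which can be approximated by linear programs. The test has a closed form when the lost actuators dominate those left at the node, for instance when all of them are lost. If in addition the node and the network share no eigenvalue, we obtain a necessary and sufficient condition that also covers the threshold itself.

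## 1 Introduction

A cyber-attack or a software fault can make an actuator ignore its commands while it keeps its full strength. In a power grid or another interconnected system, the affected node then disturbs its neighbors persistently. Even if this node cannot be saved, an operator needs to know whether the other nodes can return to their operating point and stay there.

For an isolated system, Bouvier and Ornik [2] studied the stabilization of the whole state through Hájek's duality [3]. Bouvier, Nandanoori and Ornik [1] introduced the network problem, in which only the healthy nodes are to be stabilized. Their Theorem 4 is, to our knowledge, the best available criterion for it. It requires fully actuated healthy nodes, two Hurwitz matrices, and two inequalities between Lyapunov estimates, and it is only sufficient. For underactuated networks, [1] obtains boundedness instead of stabilization.

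Neighboring theories treat parts of the question. Geometric control characterizes exact disturbance decoupling with unbounded controls [4, 5], and has recently been used to select input and output nodes in networks [6]. With saturating controls, work [7] rejects disturbances produced by a known exosystem, while [8] keeps the state bounded under certain classes of sustained disturbances. Pontryagin's pursuit methods [9] give sufficient conditions for reaching a subspace from a given state. Peak-to-peak gain minimization [10, 11, 12] handles persistent disturbances through invariant sets, but does not address exact finite-time recovery from every state with bounded controls.

We make three contributions.

1. For every linear network, we show that the healthy nodes can be stabilized if two algebraic conditions hold and a gain $g$ is below $1$, and only if the same conditions hold and $g\le 1$ (Theorem 2). This contains Theorem 4 of [1].
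2. When $g$ is finite, we approximate it by linear programs with a two-sided error bound (Proposition 2).
3. For a dominated node, we give the test in closed form (Proposition 3). If the node shares no eigenvalue with the network, we obtain an equivalence that includes the case $g=1$ (Theorem 3).

The proof of Theorem 2 combines classical geometric control with superposition. Theorem 3 needs a different argument, because at the threshold no control authority can be set aside in advance.

Section 2 states the problems. Section 3 treats general networks and Section 4 treats dominated nodes. Section 5 revisits examples of [1], and Appendix A contains two supporting lemmata.

*Notation.* The spectrum of $M$ is $\Lambda(M)$, and $Re(\Lambda(M))\le0$ means that no eigenvalue has positive real part. The controllability matrix of $(M,B)$ is $\mathcal C(M,B)$. The Minkowski sum is $\oplus$, the closed unit ball is $\mathbb B$, and $\|x\|_P=\sqrt{x^\top Px}$. The sign function acts entrywise. The support function of $B[-1,1]^m$ is $\eta\mapsto\|B^\top\eta\|_1$.

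## 2 Network preliminaries

As in [1], let $x_N$ be the state of the malfunctioning node and $\chi$ the stacked state of the healthy nodes:

$$
\begin{aligned}
\dot\chi&=\hat M\chi+\hat B\hat u+Ex_N,\\
\dot x_N&=A_Nx_N+B_Nu_N+C_Nw+D_{N,-}\chi .
\end{aligned}\tag{1}
$$

In the notation of [1], $\hat M=\hat A+\hat D$ and $E=D_{-,N}$. The control $u=(\hat u,u_N)$ belongs to $\hat{\mathcal U}\times\mathcal U_N=[-1,1]^m$, and the undesirable input $w$ belongs to $\mathcal W=[-1,1]^p$. With $X=(\chi,x_N)\in\mathbb R^n$, we write (1) as

$$
\dot X=MX+Bu+Cw,\qquad \chi=\Pi X,\qquad X(0)=X_0 .
$$

We also set $Jx:=(0,x)$ and $B_h:=\Pi^\top\hat B$.

An *attack* is a measurable signal with values in $\mathcal W$. A *controller* maps attacks to measurable controls causally: attacks that agree a.e. on $[0,t]$ produce controls that agree a.e. on $[0,t]$. It has *bound* $\beta$ if $\|u(t)\|_\infty\le\beta$ always. When we choose inputs in a box subject to linear equations, we take the solution of least Euclidean norm, which preserves measurability and causality.

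**Definition 1.** Network (1) is *permanently stabilizable* if for every $X_0$ there are a time $T$ and a controller with bound $1$ such that $\chi(t)=0$ for all $t\ge T$ and all attacks.

This is the property delivered by the estimates that prove Theorem 4 of [1]. It implies resilient stabilizability in the sense of Definition 5 of [1], which only asks for $\chi(T)=0$ at one instant. Our necessary conditions do not concern that weaker notion. A diverging spiral, for example, crosses the line $\chi=0$ without being stabilized.

**Definition 2.** A *holding controller* keeps $\chi\equiv0$ from $X_0=0$ against every attack. The *holding gain* $g\in[0,\infty]$ is the infimum of the bounds of holding controllers.

The solutions of (1) with $\chi\equiv0$ are exactly those of

$$
\dot x_N=A_Nx_N+B_Nu_N+C_Nw,\qquad \hat B\hat u=-Ex_N. \tag{2}
$$

Hence $g$ depends on neither $\hat M$ nor $D_{N,-}$.

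Replacing $x_N$ by its class modulo the unobservable subspace of $(A_N,E)$ preserves the form (1) and all trajectories of $\chi$. *We assume throughout that this reduction has been made.* Then $(A_N,E)$ and $(M,\Pi)$ are observable.

**Problem 1.** For which attack amplitudes is network (1) permanently stabilizable?

**Problem 2.** What happens at the critical amplitude?

## 3 Stabilizability of general networks

### 3.1 Background results

**Theorem 1** (Sontag [13]). *If $(M,B)$ is controllable and $Re(\Lambda(M))\le0$, then for every $\varepsilon>0$ each state of $\dot X=MX+Bu$ can be driven to $0$ in finite time with $\|u(t)\|_\infty\le\varepsilon$.*

We use three subspaces, all computable by linear algebra:

- $\mathcal R:=\operatorname{Im}\mathcal C(M,B)$;
- $\mathcal V^*$, the largest subspace of $\ker\Pi$ that is invariant under some matrix $M+BF$;
- $\mathcal V$, the largest subspace of $\ker \Pi$ that is invariant under some $M+BF$ with a Hurwitz restriction.

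The following facts are classical [4, Ch. 4–5], [5, Ch. 4].

- **(G1)** If a solution of $\dot X=MX+Bu$ has $\chi=0$ on $[t,\infty)$, then $X(t)\in\mathcal V^*$.
- **(G2)** $\mathcal V^*\cap\operatorname{Im}B\subseteq\mathcal V$.
- **(G3)** There is an $F$ such that $M_F:=M+BF$ leaves $\mathcal V^*$ invariant and $\mathcal V$ is the spectral subspace of $M_F|_{\mathcal V^*}$ for the open left half-plane.

We fix such an $F$.

### 3.2 Stabilizability results

We first identify the networks whose holding gain is finite. The condition is the classical one for decoupling a measured disturbance with stability [5]. The proof shows that nonlinear controllers cannot circumvent it.

**Proposition 1.** *We have $g<\infty$ if and only if $\operatorname{Im}C\subseteq\mathcal V+\operatorname{Im}B$. Every holding controller with a finite bound keeps $X$ in $\mathcal V$.*

*Proof.* If the inclusion holds, choose $H$ with $\operatorname{Im}(C+BH)\subseteq\mathcal V$. Then $u=FX+Hw$ is a holding controller with a finite bound.

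Conversely, take a holding controller with a finite bound. Any attack can be switched to $0$ after time $t$ without changing $X(t)$, so $X(t)\in\mathcal V^*$ by (G1). Therefore $Cw=\dot X-MX-Bu\in\mathcal V^*+\operatorname{Im}B$ a.e. Using constant attacks, we obtain $H$ such that $C_0:=C+BH$ has its image in $\mathcal V^*$. By (G2),

$$
\dot X-M_FX-C_0w=B(u-FX-Hw)\in\mathcal V .
$$

The class of $X$ in $\mathcal V^*/\mathcal V$ thus solves $\dot{\bar X}=\bar M_F\bar X+\bar C_0w$ with $\bar X(0)=0$. By Lemma 1 it is bounded uniformly over all attacks, so $e^{\bar M_Ft}\bar C_0$ is integrable on $[0,\infty)$. By (G3), $\bar M_F$ has no eigenvalue with negative real part. Hence $\bar C_0=0$ and $\bar X\equiv0$. ∎

We can now answer Problem 1.

**Theorem 2.** *Consider the conditions*

$$
Re(\Lambda(M))\le0\qquad\text{and}\qquad\mathcal V+\mathcal R=\mathbb R^n. \tag{3}
$$

*(a) If network (1) is permanently stabilizable, then (3) holds and $g\le1$.*

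*(b) If (3) holds and $g<1$, then network (1) is permanently stabilizable.*

*Proof.* (a) Take first $w=0$. By Lemma 1, a stabilized trajectory has $\limsup\|X(t)\|\le R$, where $R$ does not depend on $X_0$.

If $M^\top v=\lambda v$ with $v\neq0$ and $Re(\lambda)>0$, and if $|v^\top X_0|$ is large, then $|v^\top X(t)|\to\infty$ under every admissible control. Hence $Re(\Lambda(M))\le0$.

Let $\bar M$ be the map induced by $M$ on $\mathbb R^n/\mathcal R$. The class of $X(t)$ in this quotient is $e^{\bar Mt}\bar X_0$. Since $R$ is independent of $X_0$, scaling $X_0$ shows that $\bar M$ is Hurwitz. The matrix $M_F$ induces the same map $\bar M$, so its spectral subspace for the closed right half-plane lies in $\mathcal R$. By (G1) and (G3), $X(T)\in\mathcal V^*\subseteq\mathcal V+\mathcal R$. The subspace $\mathcal V+\mathcal R$ is $M$-invariant and contains $\operatorname{Im}B$, so it also contains $X_0$. This proves (3).

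Now let the attack vanish on $[0,T]$ and be arbitrary afterwards. After a time shift we obtain a controller $\kappa$ with bound $1$ that keeps $\chi\equiv0$ from the fixed state $X(T)$. By linearity, $w\mapsto\frac12(\kappa[w]-\kappa[-w])$ keeps $\chi\equiv0$ from the origin. Hence $g\le1$.

(b) Let $\varepsilon:=(1-g)/3$ and choose $Y_0\in\mathcal V$ with $X_0-Y_0\in\mathcal R$. The curve $Y(t):=e^{M_Ft}Y_0$ stays in $\mathcal V$ and tends to $0$. Choose $t_0$ such that $\|FY(t)\|_\infty\le\varepsilon$ for $t\ge t_0$.

The vector $e^{Mt_0}X_0-Y(t_0)$ belongs to $\mathcal R$. Theorem 1, applied on $\mathcal R$, gives a control $u'$ of amplitude at most $\varepsilon$ that drives it to $0$ during an interval $[t_0,T]$. Extend $u'$ by zero. Let $u^0:=0$ before $t_0$ and $u^0:=FY+u'$ afterwards. Without an attack, $u^0$ yields $X(t)=Y(t)$ for $t\ge T$.

Add to $u^0$ a holding controller with bound $g+\varepsilon$. The sum has bound $g+3\varepsilon=1$, and by superposition $\chi(t)=0$ for all $t\ge T$ and all attacks. ∎

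Replacing $\mathcal W$ by $\rho\mathcal W$ multiplies $g$ by $\rho$. Under (3), the network therefore tolerates every amplitude $\rho<1/g$ and no amplitude $\rho>1/g$. If (3) fails, it is not permanently stabilizable even without an attack. In particular, it tolerates some amplitude $\rho>1$ if and only if (3) holds and $g<1$.

**Remark 1.** Part (a) remains true if $T$ may depend on the attack. The proof of (3) only uses $w=0$. Moreover, after some finite initial piece of attack, $\chi$ must vanish against all continuations. Otherwise, successive extensions would produce one attack with $\chi(t_k)\ne0$ and $t_k\to\infty$. The proof of $g\le1$ then starts from that piece.

To compare with [1], recall the meaning of its constants. The numbers $\alpha,\alpha_N>0$ are contraction rates of $\hat M$ and $A_N$ in Lyapunov norms $\|\cdot\|_{\hat P}$ and $\|\cdot\|_{P_N}$. The numbers $\gamma,\gamma_N$ bound the corresponding operator norms of $E$ and $D_{N,-}$. Finally,

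$$
z_{max}=\max_{w\in\mathcal W}\min_{u_N\in\mathcal U_N}\|C_Nw+B_Nu_N\|_{P_N},\qquad b_{min}=\min_{\hat u\in\partial\hat{\mathcal U}}\|\hat B\hat u\|_{\hat P}.
$$

Theorem 4 of [1] assumes that $\hat M$ and $A_N$ are Hurwitz, that $\hat B$ has full row rank, and that $\gamma\gamma_N\le\alpha\alpha_N$ and $\gamma z_{max}<\alpha_Nb_{min}$.

**Corollary 1.** *(a) If $A_N$ is Hurwitz, $(\hat M,\hat B)$ is controllable and $\operatorname{Im}E\subseteq\operatorname{Im}\hat B$, then $\mathcal V+\mathcal R=\mathbb R^n$ and $g<\infty$.*

*(b) The hypotheses of Theorem 4 of [1] imply (3) and $g<1$.*

*Proof.* (a) A linear feedback with $\hat B\hat u=-Ex_N$ and $u_N=0$ shows that $\mathcal V=\ker\Pi\supseteq\operatorname{Im}C$. After this feedback, $\chi$ follows the controllable pair $(\hat M,\hat B)$, so $\Pi$ maps $\mathcal R$ onto the whole $\chi$-space.

(b) Without inputs, $y:=\|\chi\|_{\hat P}$ and $y_N:=\|x_N\|_{P_N}$ satisfy $\dot y\le-\alpha y+\gamma y_N$ and $\dot y_N\le\gamma_Ny-\alpha_Ny_N$ a.e. Hence $\alpha_Ny+\gamma y_N$ is nonincreasing. So $y$ is bounded, then $y_N$ is bounded, and $Re(\Lambda(M))\le0$.

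In (2), start from $x_N=0$ and let $u_N$ be $1-\varepsilon$ times a minimizer in the definition of $z_{max}$. For small $\varepsilon>0$,

$$
\|Ex_N\|_{\hat P}\le\frac{\gamma\,(z_{max}+O(\varepsilon))}{\alpha_N}\le(1-\varepsilon)b_{min}.
$$

Since $\hat B$ is onto and $\|\hat B\hat u\|_{\hat P}\ge b_{min}\|\hat u\|_\infty$, we get $g\le1-\varepsilon$. These conclusions and the hypotheses of (a) survive the reduction of Section 2, so (a) completes the proof. ∎

The small-gain inequality of [1] is thus replaced by the necessary condition $Re(\Lambda(M))\le0$. As long as (3) holds, the coupling $D_{N,-}$ has no influence on the threshold, however strong it is.

### 3.3 Computing the holding gain

Definition 2 ranges over all nonlinear controllers, but $g$ is a limit of linear programs. Euler discretization was used for peak-to-peak control in [10, 11], and trees of extreme disturbances in [14]. We combine the two and prove a rate.

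Fix an integer $\ell\ge1$ and let $h:=1/\ell$. To each word $\sigma$ of length at most $\ell^2$ over the alphabet $\{-1,1\}^p$, attach unknowns $X_\sigma\in\mathcal V$ and $u_\sigma\in\mathbb R^m$. Let $g_\ell$ be the minimum of $\max_\sigma\|u_\sigma\|_\infty$ subject to

$$
X_\emptyset=0,\qquad X_{\sigma a}=X_\sigma+h(MX_\sigma+Bu_{\sigma a}+Ca) \tag{4}
$$

for all letters $a$ and all words $\sigma$ of length less than $\ell^2$.

**Proposition 2.** *If $g<\infty$, there are constants $c$ and $\ell_0$, depending only on the network, such that $|g_\ell-g|\le c/\ell$ for all $\ell\ge\ell_0$.*

*Proof.* If $S$ is Hurwitz, then in a Lyapunov norm $\|I+hS\|\le1-\alpha_Sh$ for some $\alpha_S>0$ and all small $h$. The recursion $e^+=e+h(Se+f)$ started at $0$ then satisfies

$$
\|e\|\le\sup\|f\|/\alpha_S. \tag{5}
$$

*Upper bound on $g_\ell$.* Take a holding controller with bound $\beta\le g+1$. Feed it the letters of a word $\sigma$, each for a time $h$. Let $\tilde X_\sigma$ be the final state and $\tilde u_\sigma$ the average control over the last step. Then

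$$
\tilde X_{\sigma a}=\tilde X_\sigma+h\big(M(\tilde X_\sigma+d_{\sigma a})+B\tilde u_{\sigma a}+Ca\big),
$$

where $\tilde X_\sigma+d_{\sigma a}$ is the average state over that step. By Proposition 1 and Lemma 1, $d_{\sigma a}\in\mathcal V$ and $d_{\sigma a}=O(h)$.

Define $e_\emptyset=0$ and $e_{\sigma a}=e_\sigma+hM_F(e_\sigma-d_{\sigma a})$. These vectors lie in $\mathcal V$ and are $O(h)$ by (5). The choice $X_\sigma=\tilde X_\sigma+e_\sigma$ and $u_{\sigma a}=\tilde u_{\sigma a}+F(e_\sigma-d_{\sigma a})$ satisfies (4). Letting $\beta$ decrease to $g$ gives $g_\ell\le g+O(h)$.

*Upper bound on $g$.* Take an optimal solution of (4). Averaging it with $(-X_{-\sigma},-u_{-\sigma})$, we may assume $X_{-\sigma}=-X_\sigma$. Choose $G$ with $M+G\Pi$ Hurwitz. Since $MX_\sigma=(M+G\Pi)X_\sigma$, estimate (5) gives $X_\sigma=O(1)$.

Given an attack, set $\theta_a(t):=\prod_j\frac12(1+a_jw_j(t))$, so that $\sum_a\theta_a=1$ and $\sum_a\theta_aa=w$. Consider the Markov chain on words of length less than $\ell^2$ that jumps from $\sigma$ to $\sigma a$ at rate $\ell\theta_a(t)$, where a word of length $\ell^2$ is replaced by $\emptyset$. Start it with a uniform length and independent uniform letters. Its law $\pi(t)$ solves a linear differential equation driven by $w$, so $\pi$ is a deterministic causal function of the attack. The length advances cyclically at the constant rate $\ell$ and therefore stays uniform.

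Let $\bar X:=\sum_\sigma\pi_\sigma X_\sigma$ and $\bar u:=\sum_{\sigma,a}\pi_\sigma\theta_au_{\sigma a}$. Then $\bar X(0)=0$, $\|\bar u\|_\infty\le g_\ell$, and (4) yields

$$
\dot{\bar X}=M\bar X+B\bar u+Cw-f,\qquad f:=\ell\sum_{|\sigma|=\ell^2-1}\ \sum_a\pi_\sigma\theta_aX_{\sigma a}\in\mathcal V .
$$

The words in the last sum have total probability $\ell^{-2}$, so $f=O(h)$. The solution of $\dot e=M_Fe+f$ with $e(0)=0$ stays in $\mathcal V$ and is $O(h)$. The control $u=\bar u+Fe$ produces $X=\bar X+e\in\mathcal V$, so it defines a holding controller. Hence $g\le g_\ell+O(h)$. ∎

The constants can be evaluated from $F$, $G$ and $H$. A finite linear program therefore certifies either strict inequality $g<1$ or $g>1$ whenever it holds. These programs are exponentially large, which motivates the formulas of the next section.

## 4 Stabilizability with a dominated node

**Definition 3.** Node $N$ is *dominated* if $C_N\mathcal W=B_N\mathcal U_N\oplus\tilde C[-1,1]^r$ for some matrix $\tilde C$.

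Equivalently, $\|C_N^\top z\|_1-\|B_N^\top z\|_1=\|\tilde C^\top z\|_1$ for all $z$. This holds with $\tilde C=C_N$ if the node has lost all its actuators, as in the IEEE 39-bus example of [1]. It also holds if $[B_N\ C_N]$ has rank one and $C_N\mathcal W\not\subseteq B_N\mathcal U_N$, as in both academic examples of [1].

### 4.1 A closed-form test

Let $p_\eta(t):=e^{A_N^\top t}E^\top\eta$. With the convention $0/0=0$, define

$$
g_0:=\sup_{\eta,\ t>0}\ \frac{\int_0^t\|C_N^\top p_\eta(s)\|_1\,ds}{\|\hat B^\top\eta\|_1+\int_0^t\|B_N^\top p_\eta(s)\|_1\,ds}.
$$

**Proposition 3.** *Every network satisfies $g\ge g_0$. If node $N$ is dominated and $g_0\le1$, then $g=g_0$. For a dominated node, Theorem 2 therefore holds with $g_0$ in place of $g$.*

*Proof.* Suppose that a controller with bound $\beta$ keeps $\chi\equiv0$ from $Jx$ against all attacks. By (2) and continuity, $\eta^\top Ex_N(t)\le\beta\|\hat B^\top\eta\|_1$ for all $t$. Apply the attack $w(s)=\operatorname{sign}(C_N^\top p_\eta(t-s))$ on $[0,t]$, and then repeat with $-\eta$. This gives

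$$
|p_\eta(t)^\top x|+\int_0^t\big(\|C_N^\top p_\eta\|_1-\beta\|B_N^\top p_\eta\|_1\big)\,ds\le\beta\|\hat B^\top\eta\|_1. \tag{6}
$$

Taking $x=0$ shows that $g\ge g_0$.

If the node is dominated and $g_0\le1$, then $C_N\mathcal W=g_0B_N\mathcal U_N\oplus\mathcal W'$ with $\mathcal W':=(1-g_0)B_N\mathcal U_N\oplus\tilde C[-1,1]^r$. Choose $u_N(t)\in g_0\mathcal U_N$ such that $B_Nu_N+C_Nw\in\mathcal W'$. The support function of $\mathcal W'$ is $\|C_N^\top\cdot\|_1-g_0\|B_N^\top\cdot\|_1$. Starting from $0$, the differential equation in (2) thus gives $\eta^\top Ex_N(t)\le g_0\|\hat B^\top\eta\|_1$ for all $\eta$. Hence $\hat B\hat u=-Ex_N$ has a solution in $g_0\hat{\mathcal U}$. ∎

### 4.2 An equivalence including the threshold

We now turn to Problem 2. Let $K(t):=Ee^{A_Nt}\tilde C$ be the impulse response from the uncompensated attack to the healthy nodes.

**Theorem 3.** *Assume that node $N$ is dominated and that $\Lambda(M)\cap\Lambda(A_N)=\emptyset$. Then network (1) is permanently stabilizable if and only if the following three conditions hold.*

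**(C1)** *$Re(\Lambda(M))\le0$ and $(M,B_h)$ is controllable.*

**(C2)** *$\displaystyle\int_0^\infty\|K(t)^\top\eta\|_1\,dt\le\|\hat B^\top\eta\|_1$ for all $\eta$.*

**(C3)** *There is no real eigenvector $v$ of $M^\top$, with eigenvalue $\lambda$, such that $\eta=\Pi v$ satisfies both*

$$
\Big\|\int_0^\infty K(t)^\top\eta\,dt\Big\|_1=\|\hat B^\top\eta\|_1\qquad\text{and}\qquad\int_0^\infty e^{-\lambda t}\|K(t)^\top\eta\|_1\,dt<\infty. \tag{7}
$$

*For a dominated node, these conditions remain sufficient without the assumption on the spectra.*

We call $\eta$ *static* if it satisfies the equality in (7). Under (C2), a vector $\eta$ is static if and only if it gives equality in (C2) and each entry of $K(t)^\top\eta$ has a constant sign.

*Proof. Necessity.* Let $\mathcal K$ be the set of $x$ such that

$$
|\eta^\top Ee^{A_Nt}x|+\int_0^t\|K(s)^\top\eta\|_1\,ds\le\|\hat B^\top\eta\|_1\quad\text{for all }\eta\text{ and }t\ge0. \tag{8}
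$$

By (6) with $\beta=1$, a stabilizing controller achieves $X(T)\in J\mathcal K$ against every attack. Thus $\mathcal K\neq\emptyset$, which gives (C2). Theorem 2 gives $Re(\Lambda(M))\le0$. Since the spectra are disjoint, every eigenvector $v=(\eta,v_N)$ of $M^\top$ with eigenvalue $\lambda$ satisfies

$$
v_N^\top=\eta^\top E(\lambda I-A_N)^{-1}. \tag{9}
$$

Suppose that $(M,B_h)$ is not controllable. Then some complex eigenvector $v$ has $\hat B^\top\eta=0$, and we may assume $Re(v)\ne0$. Applying (8) to the real and imaginary parts of $\eta$ gives $\eta^\top Ee^{A_Nt}x\equiv0$ for $x\in\mathcal K$. The resolvent in (9) is a polynomial in $A_N$, so $v_N^\top x=0$.

The adjoint solution $q(t):=Re(e^{-\lambda t}v)$ is therefore orthogonal to $J\mathcal K$. The attack $w=\operatorname{sign}(C^\top q)$ yields

$$
\frac d{dt}\,q^\top X\ge\|C^\top q\|_1-\|B^\top q\|_1=\|\tilde C^\top J^\top q\|_1\ge0 .
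$$

From $X_0=q(0)$ we get $q(T)^\top X(T)>0$, a contradiction. This proves (C1).

Suppose now that a real eigenpair $(\lambda,v)$ satisfies (7). Set

$$
\varphi(t):=\|K(t)^\top\eta\|_1,\qquad \mu:=\int_0^\infty e^{-\lambda t}\int_t^\infty\varphi(s)\,ds\,dt .
$$

The number $\mu$ is finite because $\lambda\le0$ and integrable exponential polynomials decay exponentially. Since $\eta$ is static, (8) reads $|\eta^\top Ee^{A_Nt}x|\le\int_t^\infty\varphi$ for $x\in\mathcal K$.

The Laplace transforms of $\eta^\top Ee^{A_Nt}x$ and $K(t)^\top\eta$ thus converge absolutely at $\lambda$, where they agree with their rational expressions. By (9) and the constant signs of the entries of $K^\top\eta$,

$$
v_N^\top x\le\mu\quad\text{for }x\in\mathcal K,\qquad\|\tilde C^\top v_N\|_1=\int_0^\infty e^{-\lambda t}\varphi(t)\,dt .
$$

Fubini's theorem then gives

$$
\lambda\mu=\int_0^\infty(1-e^{-\lambda s})\varphi(s)\,ds=\|\hat B^\top\eta\|_1-\|\tilde C^\top v_N\|_1=\|B^\top v\|_1-\|C^\top v\|_1 .
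$$

The constant attack $w=\operatorname{sign}(C^\top v)$ therefore enforces $\frac d{dt}(v^\top X-\mu)\ge\lambda(v^\top X-\mu)$. If $v^\top X_0>\mu$, the state never enters $J\mathcal K$. This contradiction proves (C3).

*Sufficiency.* By Definition 3, we can choose $u_N(t)$ so that $B_Nu_N+C_Nw=\tilde C\tilde w$ with $\tilde w(t)\in[-1,1]^r$. Renaming $\tilde w$ as $w$, it is enough to stabilize

$$
\dot X=MX+B_h\hat u+J\tilde Cw. \tag{10}
$$

By (C2), $K$ and its derivatives decay exponentially. Since $(A_N,E)$ is observable, so does $e^{A_Nt}\tilde C$. The set

$$
\Omega:=\Big\{\int_0^\infty e^{A_Ns}\tilde C\omega(s)\,ds\ :\ \omega:[0,\infty)\to[-1,1]^r\text{ measurable}\Big\} \tag{11}
$$

is therefore compact, convex and symmetric. It is invariant under

$$
\dot x=A_Nx+\tilde Cw. \tag{12}
$$

Condition (C2) says exactly that $E\Omega\subseteq\hat B\hat{\mathcal U}$. Hence, once $X\in J\Omega$, the choice $\hat B\hat u=-Ex_N$ is admissible and keeps $X$ in $J\Omega$.

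Let $\mathcal S_T$ be the set of initial states from which some controller with bound $1$ achieves $X(T)\in J\Omega$ in (10) against all attacks. Lemma 2, which contains the main work, gives $T,\varepsilon>0$ with $J\Omega\oplus\varepsilon\mathbb B\subseteq\mathcal S_T$.

Consider all finite sums $\sum_{j\ge0}e^{-jTM}\delta_j$ with $\|\delta_j\|\le\varepsilon$. They form a convex set with support function $q\mapsto\varepsilon\sum_j\|e^{-jTM^\top}q\|$. This series diverges for $q\ne0$, because every eigenvalue of $e^{-TM}$ has modulus at least $1$. Hence every $X_0$ is such a sum.

Simulate a copy of (10) that starts at $0$, receives the true attack, and jumps by $\delta_j$ at time $jT$. After each jump, steer the copy back to $J\Omega$ in time $T$, and apply the same control to the true network. After the last jump, the two states differ by $e^{Mt}(X_0-\sum_je^{-jTM}\delta_j)=0$. The true state thus reaches $J\Omega$ at a time independent of the attack, and can be kept there. ∎

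Condition (C2) compares the healthy actuators with the largest perturbation that node $N$ can transmit. Condition (C3) is an analogue of Brammer's eigenvector condition for one-sided controls [15]. A static $\eta$ with $\hat B^\top\eta\neq0$ indicates that a constant attack can keep some healthy actuators saturated, so that they can correct errors in one direction only. This prevents stabilization when the corresponding real mode of the network decays more slowly than $K(t)^\top\eta$. In directions where the impulse response changes sign, saturation can only be forced at isolated instants, and the controller recovers in between.

## 5 Examples

### 5.1 Fully actuated 3-component network

Take the network of [1, Section 5.1], with the strength $2$ of the lost actuator replaced by a parameter $c>1$:

$$
M=\begin{pmatrix}-1&0.3&0.3\\0.3&-1&0.3\\0.3&0.3&-1\end{pmatrix},\qquad\hat B=2I_2,\qquad B_N=1,\qquad C_N=c .
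$$

Here $\Lambda(M)=\{-0.4,-1.3\}$, $A_N=-1$ and $\tilde C=c-1$. Condition (C1) holds, and (C2) reads $0.3(c-1)\le2$. Condition (C3) fails exactly at equality, as shown by $v=(1,1,1)$ and $\lambda=-0.4$.

The network is thus permanently stabilizable if and only if $c<23/3\approx7.67$. With $\hat P$ solving $\hat M^\top\hat P+\hat P\hat M=-I_2$, Theorem 4 of [1] certifies only $c<1+\frac{20}3\sqrt{0.35}\approx4.94$.

### 5.2 Underactuated 3-component network

Now take $\hat B=(2,0)^\top$, as in [1, Section 5.2]. The direction $\eta=(0,1)$ gives $g\ge g_0\ge c>1$. Work [1] observed that its linear feedback does not stabilize $\chi$. Theorem 2 shows that no controller stabilizes it permanently.

If the link from $x_N$ to the unactuated state $\chi_2$ is cut, then $E=(0.3,0)^\top$ and $\Lambda(M)=\{-1.3,\,-1+0.15(1\pm\sqrt5)\}$. Condition (C1) holds, and Theorem 3 gives permanent stabilizability exactly for $c<23/3$. A single healthy actuator then achieves the same threshold as two did before.

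### 5.3 Both outcomes at the threshold

Let $c>0$ and $d\ne0$, and consider

$$
\dot\chi=-a\chi+\hat u+x_N,\qquad\dot x_N=-x_N+cw+d\chi .
$$

For every choice of Lyapunov weights, the hypotheses of Theorem 4 of [1] amount to $|d|\le a$ and $c<1$. By Theorem 3, the network is permanently stabilizable if and only if $a\ge-1$, $d\le a$, and

$$
c<1\qquad\text{or}\qquad\Big(c=1\ \text{ and }\ d<-\tfrac14\max\{0,1-a\}^2\Big).
$$

Indeed, for $c=1$ condition (C3) says that $(\lambda+a)(\lambda+1)-d$ has no real root $\lambda>-1$. The healthy node may therefore be unstable, and $|d|$ may be arbitrarily large. Since $g=c$, this example also shows that neither inequality on $g$ in Theorem 2 can be improved.

## 6 Conclusion

We determined the exact threshold on the attack amplitude below which the healthy nodes of a linear network can be brought to the origin and held there. For a dominated node sharing no eigenvalue with the network, we also settled what happens at the threshold.

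We have no complete criterion for $g=1$ when the node is not dominated, or when the spectra intersect, as they do if $D_{N,-}=0$. Efficient computation of $g$ for nodes that are not dominated, and decentralized versions of our controllers, are also left open.

## Appendix A Supporting lemmata

**Lemma 1.** *There is a constant $c_0$ with the following property. If $\chi=0$ and $\|Bu+Cw\|\le b$ on $[T,\infty)$, then $\limsup_{t\to\infty}\|X(t)\|\le c_0b$. If moreover $X(T)=0$, then $\|X(t)\|\le c_0b$ for all $t\ge T$.*

*Proof.* By observability, there is a $G$ such that $M+G\Pi$ is Hurwitz. On $[T,\infty)$ we have $\dot X=(M+G\Pi)X+Bu+Cw$. Take $c_0:=\int_0^\infty\|e^{(M+G\Pi)t}\|\,dt$. ∎

**Lemma 2.** *Under (C1)–(C3), system (10) satisfies $J\Omega\oplus\varepsilon\mathbb B\subseteq\mathcal S_T$ for some $T,\varepsilon>0$.*

*Proof.* Call $x\in\Omega$ *good* if $Jx$ is interior to some $\mathcal S_T$. The sets $\mathcal S_T$ increase with $T$. Hence every compact set $\Gamma$ of good points satisfies

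$$
J\Gamma\oplus\varepsilon\mathbb B\subseteq\mathcal S_T\quad\text{for some }T,\varepsilon>0. \tag{13}
$$

It suffices to prove that all points of $\Omega$ are good.

**Step 1: setup.** Let $c_j$, $K_j$ and $b_i$ be the columns of $\tilde C$, $K$ and $\hat B$. Given $x\in\Omega$, let $x(t)$ solve (12) from $x$ under the true attack, and put $e:=X-Jx(t)$. If a signal $\nu$ satisfies

$$
Ex(t)-\hat B\nu(t)\in\hat B\hat{\mathcal U}, \tag{14}
$$

then we can choose an admissible $\hat u$ with $\hat B\hat u=\hat B\nu-Ex(t)$. This gives

$$
\dot e=Me+B_h\nu. \tag{15}
$$

The choice $\nu=0$ always satisfies (14).

A signal $\omega$ that generates $x$ in (11) is a *history* of $x$. It induces a history of $x(t)$, equal to $w(t-s)$ for $s<t$ and to $\omega(s-t)$ afterwards. Channel $j$ is *frozen* in $\omega$ if $\omega_j=1$ a.e. or $\omega_j=-1$ a.e. Let $f(x)$ be the least number of frozen channels in a history of $x$. Then $f(x(t))\le f(x)$.

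Call $\eta$ *active* at $x$ if $\eta^\top Ex=\|\hat B^\top\eta\|_1$. In that case $\eta$ gives equality in (C2). Since $\eta^\top K_j$ is analytic, every history of $x$ then satisfies

$$
\omega_j=\operatorname{sign}(\eta^\top K_j)\ \text{ a.e.}\quad\text{whenever }\eta^\top K_j\not\equiv0. \tag{16}
$$

Fix a finite set $\mathcal H$ such that the polytope $\hat B\hat{\mathcal U}$ is defined by the inequalities $\eta^\top y\le\|\hat B^\top\eta\|_1$ for $\eta\in\mathcal H$. Call $x$ *regular* if every member of $\mathcal H$ that is active at $x$ is static.

We argue by induction on $d\ge0$, assuming that all points with $f<d$ are good. Steps 2 to 4 treat a regular point $x$ with $f(x)=d$, and Step 5 removes regularity.

**Step 2: the saturated actuators.** Fix a history of $x$ whose set $\mathcal J$ of frozen channels has $d$ elements, with values $a_j\in\{-1,1\}$. The vectors active at $x$ form the normal cone $\mathcal N$ of $\hat B\hat{\mathcal U}$ at $Ex$. This cone is generated by the active members of $\mathcal H$, which are static. By (16), these generators, and hence all $\eta\in\mathcal N$, satisfy

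$$
a_j\eta^\top K_j\ge0\quad(j\in\mathcal J),\qquad\eta^\top K_j\equiv0\quad(j\notin\mathcal J). \tag{17}
$$

In particular, every $\eta\in\mathcal N$ is static.

Write $Ex=\hat B\xi$ with $\xi\in\hat{\mathcal U}$. Then $\eta\in\mathcal N$ if and only if $\xi_ib_i^\top\eta=|b_i^\top\eta|$ for all $i$. Let $\mathcal I$ be the set of $i$ such that $b_i^\top\eta\ne0$ for some $\eta\in\mathcal N$. We have $\xi_i=\pm1$ on $\mathcal I$. Summing and scaling elements of $\mathcal N$, we obtain $\eta_*\in\mathcal N$ with $\xi_ib_i^\top\eta_*\ge1$ for all $i\in\mathcal I$.

Choose $\tau>0$ so small that the inequalities of $\mathcal H$ that are inactive at $x$ keep a uniformly positive slack at $Ex(t)$ for $t\le\tau$, whatever the attack. Let $\Omega'$ be the set generated in (11) by the histories that vanish outside $\mathcal J$, and let

$$
\bar x:=\sum_{j\in\mathcal J}a_j\int_0^\infty e^{A_Ns}c_j\,ds\in\Omega' .
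$$

For $L>\tau$, let $\mathcal D_L$ be the set of initial errors $e(0)$ for which there are a bounded measurable $\nu$ on $[0,L]$, a number $\zeta\ge0$ and a point $z$ in the relative interior of $\Omega'$ such that the solution of (15) satisfies

$$
\xi_i\nu_i\ge0\ \ (i\in\mathcal I),\qquad\nu_i=0\text{ on }(\tau,L]\ \ (i\notin\mathcal I),\qquad e(L)=\zeta J(z-\bar x). \tag{18}
$$

The set $\mathcal D_L$ is a convex cone.

**Step 3: $\mathcal D_L=\mathbb R^n$ for some $L$.** Suppose not. For each $L$ there is then a unit vector $q=(\hat q,q_N)$ that is nonpositive on $e^{ML}\mathcal D_L$. With $\hat q(t):=\Pi e^{M^\top t}q$, this means

$$
\zeta\,q_N^\top(z-\bar x)-\int_0^L\hat q(L-t)^\top\hat B\nu(t)\,dt\le0
$$

for all $\zeta$ and $z$ as above and all $\nu$ obeying the first two constraints of (18).

Varying $z$ shows that $\bar x$ maximizes $q_N^\top z$ over $\Omega'$, that is,

$$
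a_jq_N^\top e^{A_Ns}c_j\ge0\qquad(j\in\mathcal J,\ s\ge0). \tag{19}
$$

Varying $\nu$ shows that $\xi_ib_i^\top\hat q(t)\ge0$ on $[0,L]$ for $i\in\mathcal I$. For $i\notin\mathcal I$, it shows that $b_i^\top\hat q(t)$ vanishes on $[L-\tau,L]$, hence everywhere by analyticity. Thus $\hat q(t)\in\mathcal N$ on $[0,L]$. Letting $L\to\infty$ along a subsequence, we find that the closed convex cone

$$
\mathcal Q:=\{q:\ \text{(19) holds and }\hat q(t)\in\mathcal N\text{ for all }t\ge0\}
$$

contains a unit vector.

This cone is invariant under $e^{M^\top t}$ for $t\ge0$. Indeed, the second block of $e^{M^\top t}q$ is

$$
e^{A_N^\top t}q_N+\int_0^te^{A_N^\top(t-s)}E^\top\hat q(s)\,ds,
$$

which satisfies (19) because of (17). The cone contains no line: if $\pm q\in\mathcal Q$, then $\hat B^\top\hat q(t)\equiv0$, and $q=0$ by (C1).

By the Perron–Frobenius theorem for cones, $\mathcal Q$ contains a unit eigenvector of $e^{M^\top t}$, and thus of $(e^{M^\top t}-I)/t$, for each $t>0$. Letting $t\to0$ along a subsequence gives a real eigenvector $v=(\eta,v_N)\in\mathcal Q$ of $M^\top$, with eigenvalue $\lambda$.

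The vector $\eta$ lies in $\mathcal N$, so it is static. For $j\in\mathcal J$, the function $\psi_j(t):=e^{-\lambda t}a_jv_N^\top e^{A_Nt}c_j$ is nonnegative by (19). From $A_N^\top v_N=\lambda v_N-E^\top\eta$ and (17) we get

$$
\dot\psi_j(t)=-e^{-\lambda t}|\eta^\top K_j(t)| .
$$

Therefore $\int_0^\infty e^{-\lambda t}\|K^\top\eta\|_1\,dt\le\sum_{j\in\mathcal J}\psi_j(0)<\infty$, which contradicts (C3).

**Step 4: the regular point $x$ is good.** Fix $L$ with $\mathcal D_L=\mathbb R^n$. Choose a triple $(\nu,\zeta,z)$ for each of the $2n$ signed coordinate vectors and take nonnegative combinations. We obtain constants $c$ and $\vartheta\in(0,1)$ such that every $e(0)$ admits a solution of (18) with

$$
\sup_t\|\nu(t)\|_\infty+\zeta\le c\|e(0)\|,\qquad z\in\vartheta\Omega' .
$$

Measure how far the attack departs from the frozen values by

$$
\Delta(t):=\sum_{j\in\mathcal J}\int_0^t(1-a_jw_j)\,ds=\sum_{j\in\mathcal J}\int_0^t|w_j-a_j|\,ds .
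$$

Split $x(t)=x'(t)+x''(t)$ into the contributions of the channels inside and outside $\mathcal J$. The vector $x'(t)-\bar x$ lies in the span of $\Omega'$ and is $O(\Delta(t))$. By (17), $\eta_*^\top Ex''(t)=0$ and $\eta_*^\top E\bar x=\|\hat B^\top\eta_*\|_1$. So there is a $\delta>0$, independent of $e(0)$, such that $\Delta(t)\le\delta$ implies

$$
x'(t)-\bar x\in(1-\vartheta)\Omega',\qquad\|\hat B^\top\eta_*\|_1-\eta_*^\top Ex(t)\le1. \tag{20}
$$

Apply $\nu$ until time $L$ or until $\Delta=\delta$, whichever comes first. This rule is causal. We check (14) for small $\|e(0)\|$.

- On $[0,\tau]$, each $\eta\in\mathcal H$ active at $x$ has $\eta^\top\hat B\nu\ge0$ by (18). The other members of $\mathcal H$ have a uniformly positive slack.
- After $\tau$, write $Ex(t)=\hat B\xi'$ with $\xi'\in\hat{\mathcal U}$. By (20), $\sum_{i\in\mathcal I}|b_i^\top\eta_*|(1-\xi_i\xi_i')\le1$, so $\xi_i\xi_i'\ge0$ for $i\in\mathcal I$. Then (18) gives $\xi'-\nu(t)\in\hat{\mathcal U}$ as soon as $\|\nu(t)\|_\infty\le1$.

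If time $L$ is reached, then for $\zeta\le1$,

$$
X(L)=J\Big(x''(L)+(1-\zeta)x'(L)+\zeta\big(z+x'(L)-\bar x\big)\Big)\in J\Omega,
$$

because $x'(L)\in\Omega'$ and $z+x'(L)-\bar x\in\Omega'$ by (20).

Otherwise we stop at a point of the set $\Gamma$ of all $x(t)$, over all attacks, with $t\le L$ and $\Delta(t)=\delta$. This set is compact, since $(x,\Delta)$ follows affine dynamics with a compact convex input set. It does not depend on $e(0)$. In the induced history of a point of $\Gamma$, some channel of $\mathcal J$ is no longer frozen, and no other channel has become frozen. Hence $f<d$ on $\Gamma$, and its points are good. The error at the stopping time is $O(\|e(0)\|)$, so (13) completes the transfer to $J\Omega$ in a uniformly bounded time. Thus $x$ is good.

**Step 5: the remaining points with $f(x)=d$.** If all members of $\mathcal H$ are static, every point is regular and we are done. Otherwise, let $m(y)$ be the least slack $\|\hat B^\top\eta\|_1-\eta^\top Ey$ over the nonstatic $\eta\in\mathcal H$.

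Suppose that a nonstatic $\eta$ is active somewhere on $\Omega$. It gives equality in (C2), so some $\eta^\top K_j$ changes sign at an isolated zero $s_0>0$. If $\eta$ is active at both $x(t)$ and $x(t+\theta)$, then (16) applied to the induced histories gives

$$
\operatorname{sign}\big(\eta^\top K_j(s)\big)=\operatorname{sign}\big(\eta^\top K_j(s+\theta)\big)\quad\text{for a.e. }s\ge0 .
$$

For small $\theta>0$ this fails on $(s_0-\theta,s_0)$. Along any trajectory, $\eta$ is therefore active at only finitely many times in $[0,1]$.

It follows that $\max_{t\le1}m(x(t))>0$ for every attack. The trajectories of (12) from $x$ form a compact set in the uniform norm on $[0,1]$, so this maximum is at least some $\delta'>0$ independent of the attack.

Let $\Gamma'$ be the set of points with $m\ge\delta'$ that are reachable from $x$ within time $1$. It is compact, and its points are regular with $f\le d$, hence good. Use $\nu=0$ until $x(t)$ first enters $\Gamma'$, which happens by time $1$. At that moment $e(t)=e^{Mt}e(0)$ is small, and (13) shows that $x$ is good. This completes the induction. ∎
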